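# A Square-Root Law for the Nonlinearity of Layer Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni et al. (2024) proved that linear maps and layer normalization (LN) alone fit any $m$ labeled samples at width 3. They also proposed a Hessian indicator of nonlinearity, of order $\sqrt d$ for LN on $d$ neurons and $\sqrt{dg}$ for LN in $g$ groups, but left its meaning unverified. We prove that these orders govern a capacity. When every neuron receives Gaussian noise of fixed variance, the best LN network of width $d$ carries $\Theta(\sqrt d)$ bits at every depth between $\sqrt d$ and $e^{c\sqrt d}$. It can also reliably compute any function on that many encoded bits. With $g$ groups the capacity is $\sqrt{dg}$, up to a factor $O(\sqrt{\log(2d/g)})$. The weights are unrestricted. As a consequence, the minimum width for classifying $m$ separated samples at unlimited depth is $\Theta(\log^2 m)$ for LN and $\Theta(\log m)$ for groups of bounded size.

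## 1. Introduction

Layer normalization (Ba et al., 2016) was designed to stabilize training. Ni et al. (2024) showed that it can also replace the activation function: their LN-Net, which alternates linear maps with LN, classifies any finite sample with three neurons per layer.

They then asked how strong this nonlinearity is, and whether splitting the neurons into groups (LN-G) strengthens it. Their Appendix E.3 estimates a Hessian indicator as $O(\sqrt d)$ for LN, $O(\sqrt{dg})$ for LN-G and $O(d)$ for ReLU. They state that its relevance is an assumption, and they list minimum width as an open direction.

At unlimited depth, classification in exact arithmetic cannot rank these layers, because constant width already suffices. One real number can hold the identity of every sample. We remove this possibility by adding Gaussian noise to each neuron. LN outputs have unit mean square, so the noise level has an intrinsic scale and the weights need no constraint.

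In this model we prove three results.

1. No LN-Net of large depth carries more than $O(\sqrt d)$ bits about its input. With $g$ groups the bound is $O(\sqrt{dg\log(2d/g)})$ (Theorem 1).
2. Suitable networks keep $\Omega(\sqrt{dg})$ bits for exponentially many layers and compute any function of them (Theorem 2).
3. Width 3 is replaced by width $\Theta(\log^2m)$. Below this order, no depth gives accuracy above 51% on random labels (Theorem 3).

The square root has a simple explanation. A network storing $n$ bits gives each of them signal power $d/n$. It can clean about $g$ bits per layer, so each bit collects noise power $\sigma^2n/g$ while it waits. The two powers balance at $n=\sqrt{dg}/\sigma$. Our main task is to prove that no other use of the weights does substantially better.

## 2. Preliminary and Notation

We write $|\cdot|$ for the Euclidean norm, and $H$, $h$, $I$ for entropy, differential entropy and mutual information. Logarithms are natural. The constants $c,C>0$ are absolute unless stated otherwise and may change between occurrences. For $r>0$, $\langle r\rangle$ is the largest number $2^j\le r$ with $j\in\mathbb Z$, and $\langle0\rangle=0$. The projection of $Y$ onto the orthogonal complement of a subspace $V$ is written $Y\bmod V$.

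**Layer Normalization.** On $\mathbb R^s$, LN centers a vector and rescales it to norm $\sqrt s$. Constant vectors are sent to zero. For $d=gs$ with $s\ge2$, $\mathrm{LN}_g$ applies LN to $g$ groups of size $s$. Ordinary LN is the case $g=1$. The case $s=2$ is equivalent to the sign activation.

**Definition 1 (Noisy LN-Net).** Given $0<\sigma\le1$ and an input $X_0$ of any dimension, let
$$X_l=\mathrm{LN}_g(W_lX_{l-1}+b_l)+\sigma Z_l,\qquad l=1,\dots,L,$$
where the $Z_l\sim N(0,I_d)$ are independent of each other and of $X_0$. A classifier outputs the sign of an affine function of $X_L$. Its accuracy is the probability of a correct output, averaged over the samples.

**Definition 2 (Capacity).** $\mathrm{Cap}(L)$ is the supremum of $I(X_0;X_L)$ over all weights, biases and input distributions.

Throughout the paper,
$$k=\sqrt{dg}/\sigma,\qquad k_*=\min\{k,d\},\qquad \Lambda=\log(2s/\sigma^2).$$

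## 3. The Limit of Nonlinearity in LN

In this section we bound the capacity from above.

**Theorem 1.** *For all $d,\sigma,L$:*

*(a) if $g=1$, then $\mathrm{Cap}(L)\le C\big(k+\frac{d}{\sigma^2L}\big)$;*

*(b) for every $g$, $\mathrm{Cap}(L)\le C\big(k\sqrt\Lambda+\frac{d}{\sigma^2L}\big)$.*

Ni et al. detect nonlinearity through a quantity that linear maps cannot improve. We use another such quantity and estimate how fast it can change. The proofs for this section are in Appendix A.

### 3.1 A Potential That Linear Maps Cannot Increase

It suffices to bound $I(M;X_L)$ for finite-valued functions $M$ of $X_0$.

**Definition 3 (Potential).** For a random vector $Y$ and countable-valued side information $\Gamma$, let
$$F(Y|\Gamma)=\inf_G\ \mathbb E\,\mathrm{KL}(P_{Y|M,\Gamma}\,\|\,G_\Gamma).$$
Here $G$ assigns a possibly degenerate Gaussian law to each value of $\Gamma$.

When $F$ is finite, the infimum is attained by matching the mean and covariance of $Y$ given $\Gamma$. The chain rule and data processing give three properties.

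- **(F1)** $I(M;Y)\le H(\Gamma)+F(Y|\Gamma)$.
- **(F2)** Affine maps and independent Gaussian noise do not increase $F$. The map and the noise covariance may depend on $\Gamma$.
- **(F3)** $F(Y|\Gamma,R)\le F(Y|\Gamma)+H(R|\Gamma)$.

Under a power constraint, noise decreases $F$ at a rate independent of the dimension.

**Lemma 1.** *Let $X=U+\eta Z\in\mathbb R^d$, where $\mathbb E|U|^2\le4$, $\eta^2d\le1$, and $Z$ is standard Gaussian and independent of $(U,M,\Gamma)$. Then*
$$F(X|\Gamma)^{-1}\ge F(U|\Gamma)^{-1}+\eta^2/10. \tag{1}$$
*If $\dim V\le n$ and $F(U\bmod V|\Gamma)\le f<\infty$, then also*
$$(F(X|\Gamma)-f)_+^{-3}\ge (F(U|\Gamma)-f)_+^{-3}+\eta^2/(10n^2). \tag{2}$$

By (1), a noisy *linear* network whose signals have mean square at most 1 per neuron carries information at most $10d/(\sigma^2L)$.

### 3.2 How Much LN Can Increase the Potential

LN is affine once its denominators are known, so we add approximations of them to $\Gamma$. Their range depends on the weights. The next lemma shows that a scale which is expensive to describe also lowers the potential.

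**Lemma 2.** *Let $F(Y|\Gamma)<\infty$ and $R=\langle|AY+b|\rangle$. Then*
$$F(Y|\Gamma,R)+c\,e^{H(R|\Gamma)}\le F(Y|\Gamma)+C .$$

Describing each denominator accurately then costs $O(\Lambda)$ on average, which gives part (b).

For part (a) we describe only dyadic scales. We split the noise so that everything else a layer does lies in a known two-dimensional subspace. We discard these subspaces and later restore them with (2), on successively shorter time intervals.

**Summary.** Noise removes potential at a rate of order $\sigma^2F^2/d$. Normalization restores it at a rate of order at most $g\Lambda$, and for ordinary LN the factor $\Lambda$ can be removed from the resulting bound.

## 4. Capacity of a Noisy Network with LN

In this section we construct networks that attain order $k_*$, and apply them to classification.

### 4.1 LN for Boolean Programs

A *program* acts on $n$ Boolean cells, where $n$ is a power of two. We identify $\{0,1\}$ with $\{\pm1\}$. Each *round* partitions the cells into dyadic intervals and assigns a gate to each interval. A gate is a constant, a literal, or an AND or OR of two literals of the previous state. Its value is written to its whole interval. No cell feeds more than two gates, and the first round only copies cells.

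**Lemma 3.** *For each $q\in(0,1)$ there are $c_q,K_0>0$ with the following property. For every $R$-round program on $n\le c_qk_*$ cells, there is a noisy LN-Net with randomly drawn weights and depth between $R$ and $5nR+1$. Its first layer loads $n$ prescribed affine functions of the input, whose values are assumed either to lie in $\{\pm1\}$ or to be independent $N(0,K_0^2)$. Let $\beta^0$ be their signs. The network has states $\beta^t\in\{\pm1\}^n$ and sets $\mathcal F^t$ of faulty cells such that:*

1. *$\beta^t$ is constant on each interval of round $t$ and does not depend on later rounds.*
2. *$\Pr(E\subset\mathcal F^t)\le q^{|E|}$ for every set $E$ of cells.*
3. *Outside an exceptional event of probability at most $(R+1)q^n$, every gate of round $t+1$ that reads no cell of $\mathcal F^t$ takes its correct value on $\beta^t$. Moreover, the signs of $n$ fixed linear forms of the last layer agree with $\beta^R$ outside $\mathcal F^R$.*

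The proof is in Appendix B.

We combine rounds into *steps*. In a step, each output bit depends on at most $\Delta$ input bits, and each input bit influences at most $\Delta$ output bits. An output bit may be *broadcast*, that is, written to a whole dyadic interval.

To execute a step, copy the inputs and evaluate each output in its own circuit. This takes $O_\Delta(1)$ rounds and a factor $O_\Delta(1)$ more cells. Any $\ell$ outputs involve $O_\Delta(\ell)$ cells, and a fault affects at most $\Delta$ outputs. Hence, for any $\delta>0$, a union bound gives a value $q=q(\delta,\Delta)\le\delta$ for which
$$\Pr(\text{more than }\delta\ell\text{ of }\ell\text{ prescribed outputs are wrong, and no exception occurs})\le\delta e^{-\ell}. \tag{3}$$
Errors are counted relative to the actual state before the step. A broadcast counts as one output, and its copies always agree. Below, $\Delta$ is an absolute constant.

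### 4.2 LN for Reliable Computation

**Theorem 2.** *If $k_*\ge C$, there are $N\ge ck_*$ and $\mathcal C\subset\{\pm1\}^N$ with $|\mathcal C|=2^{N/2}$ such that every $f:\mathcal C\to\mathcal C$ is computed by a noisy LN-Net, with error probability at most $e^{-cN}$ on each input. The output is the element of $\mathcal C$ nearest to the signs of $N$ linear forms of the last layer. Moreover,*
$$\mathrm{Cap}(L)\ge ck_*\qquad\text{for all }L\le e^{ck_*}.$$

We use the expander codes of Sipser and Spielman (1996), in the error-reduction form of Spielman (1996). Write $\mathrm{dist}$ for Hamming distance.

**Lemma 4.** *There is $\alpha\in(0,10^{-3}]$ such that, for every large power of two $N$, there are a linear map $S:\mathbb F_2^N\to\mathbb F_2^{N/2}$ and a map $\mathrm{Flip}$, both of bounded fan-in and fan-out, with the following properties. The kernel of $S$ contains the all-ones word and has minimum distance greater than $2\alpha N$. Whenever both distances on the right are at most $\alpha N$,*
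$$\mathrm{dist}(\mathrm{Flip}(x,z),x^*)\le\tfrac14\big(\mathrm{dist}(x,x^*)+\mathrm{dist}(z,Sx^*)\big).$$

Appendix C recalls the proof.

**Proof of Theorem 2.** Fix a $\Delta_0$-regular bipartite graph on $N+N$ vertices with an edge between any two opposite sets of size at least $\alpha N/10$. A union of $\Delta_0$ random perfect matchings works once $4^N(1-\alpha/10)^{\Delta_0\alpha N/10}<1$, so $\Delta_0$ is an absolute constant.

Take $\delta\le\alpha/(20\Delta_0)$. Let $N$ be the largest power of four for which Lemma 3 supplies the $O(N)$ cells needed below. Let $\mathcal C\subset\ker S$ be a subspace of dimension $N/2$.

> **Algorithm 1 (Table Lookup).** Start with $x$ near $u_0\in\mathcal C$ and $y$ near $0$. For each $u\in\mathcal C$, perform one step:
> 1. Put $e_i=1$ if $x$ agrees with $u$ at all neighbors of $i$, and $e_i=0$ otherwise.
> 2. Set $x\leftarrow\mathrm{Flip}(x,0)$ and $y\leftarrow\mathrm{Flip}(y\oplus(e\wedge f(u)),0)$.

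Suppose that every step makes at most $\delta N$ errors in each register. By Lemma 4, $x$ stays within $2\delta N$ of $u_0$.

If $u=u_0$, then $e$ has at most $2\delta\Delta_0N\le\alpha N/10$ zeros. Otherwise $x$ differs from $u$ in at least $\alpha N$ places, so $e$ has at most $\alpha N/10$ ones. Since
$$\tfrac14(\alpha/5+\alpha/10)+\delta\le\alpha/5,$$
$y$ stays within $\alpha N/5$ of $0$ before the step $u=u_0$, and within $\alpha N/5$ of $f(u_0)$ afterwards. Up to $\delta N$ faults in the final reading do not change the nearest codeword.

By (3) and Lemma 3, the failure probability is $O(2^{N/2}e^{-N})$ for each input. Its sum over all inputs is $O((2/e)^N)$, so one choice of the random weights works for every input.

Finally, take $f$ to be the identity and $X_0$ uniform on $\mathcal C$. Fano's inequality gives information at least $N/4$ in the last layer, whose depth is at least $2^{N/2}$. By data processing, the same holds in every earlier layer. ∎

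### 4.3 LN for Binary Classification

**Theorem 3.** *Consider $m$ samples in $\mathbb R^{d_0}$.*

*(a) Suppose they are unit vectors at pairwise distance at least $\gamma>0$. If $k_*\ge C(\gamma)\log m$, then every binary labeling is fitted with accuracy at least $0.99$ by a noisy LN-Net of depth $m^{O_\gamma(1)}$.*

*(b) Suppose $d_0\le\sqrt m$. Assume that $k\sqrt\Lambda\le c\log m$, or that $g=1$ and $k\le c\log m$. Then, for all but a fraction $o(1)$ of the labelings as $m\to\infty$, every noisy LN-Net of any depth has accuracy at most $0.51$.*

Part (b) needs some bound on $d_0$, since $m$ linearly independent samples are linearly separable under every labeling.

For part (a), the inputs are not codewords, and the network must encode them while they decay. We protect a random hash of the input with a temporary hierarchy of parity checks, and copy it into $\mathcal C$ one bit at a time. Part (b) combines Theorem 1 with a count of the possible initial layers. The proofs are in Appendices C and D.

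**Summary.** For fixed $\sigma$ and $\gamma$, and any such separated sample with $d_0\le\sqrt m$, the minimum width of an ordinary LN-Net that fits every labeling is $\Theta(\log^2m)$.

## 5. Amplification of Nonlinearity by Groups

Fix $\sigma$ and a depth $L\ge d$ that is polynomial in $d$. Theorems 1 and 2 give the following comparison.

| Layer | Indicator of Ni et al. | Capacity |
|---|---|---|
| Linear | $0$ | $O(d/L)$ |
| LN | $O(\sqrt d)$ | $\Theta(\sqrt d)$ |
| LN-G | $O(\sqrt{dg})$ | $\Omega(\sqrt{dg})$ and $O(\sqrt{dg\log(2d/g)})$ |
| Pointwise activation | $O(d)$ for ReLU | $\Theta(d)$ for sign |

The bound for ordinary LN has no logarithmic loss. Splitting a layer into $g$ groups therefore multiplies its capacity by at least order $\sqrt g$, with no additional parameters.

Groups of bounded size attain order $d$. This is optimal for any layer of the same power, because a single noisy layer carries at most $\frac d2\log(1+\sigma^{-2})$. For such groups, Theorem 3 gives minimum width $\Theta(\log m)$.

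## 6. Related Work

The closest work is Ni et al. (2024), from which we take LN-Nets, LN-G and the equivalence of LN with spherical projection. Ni et al. (2025) prove universal approximation with many groups, and non-universality of a single LN layer. Ni et al. (2026) make normalization nearly linear by adding one large coordinate, a device our storage groups also use. These results assume exact arithmetic. To our knowledge, no capacity separation between LN and LN-G was known that persists at large depth.

Egosi et al. (2025) study logarithmic width for memorization by ReLU networks under perturbations of the *input*. Our noise acts in every layer.

Reliable computation with noisy components goes back to von Neumann (1956), and memories refreshed by parity checks to Taylor (1968). Maass and Sontag (1999) and Polyanskiy and Wu (2016a) show that noisy analog systems eventually forget their input. Those results allow general nonlinear processing and do not distinguish the layers compared here. Lemma 1 follows the pattern of Nash's (1958) decay argument, and our hierarchy of checks adapts Spielman's (1996) recursive codes.

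## 7. Conclusion

Under noise, LN on $d$ neurons has the capacity of about $\sqrt d$ sign activations. This gives an operational meaning to the orders proposed by Ni et al., proves that grouping amplifies capacity, and determines the order of the minimum width for classification.

**Limitation and Future Work.** A factor $\sqrt\Lambda$ remains between our bounds for $2\le g\ll d$, and we expect the lower bound to be the truth. The results concern additive Gaussian noise. They do not cover deterministic rounding, which is itself a pointwise nonlinearity. We have not optimized constants or depth, and we make no claim about training.

## Appendix A. Proof of Theorem 1

Divide the hidden layers by $\sqrt d$ and absorb centering into the weights. Then
$$X_l=U_l+\eta Z_l,\qquad \eta=\sigma/\sqrt d,\qquad |U_l|\le1.$$
Group $i$ of $U_l$ is $h_i/(\sqrt g|h_i|)$, where $h_i$ is affine in $X_{l-1}$.

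### A.1 Required Lemmas for the Proof

We use two elementary facts. First, comparison with a two-sided geometric law gives $e^{H(J)}\le C(1+\mathbb E|J|)$ for integer-valued $J$. Second, for $x_t\in[0,\infty]$, $a,a'\ge0$ and $b,p>0$,
$$x_t\le\big((x_{t-1}+a)^{-p}+b\big)^{-1/p}+a'\ \text{ for all }t
\quad\Longrightarrow\quad x_t\le(bt)^{-1/p}+t(a+a'). \tag{4}$$
This holds because $x\mapsto(x^{-p}+b)^{-1/p}$ is increasing and 1-Lipschitz.

**Lemma 5.** *A Gaussian vector $\xi$ with $\mathbb E|\xi|^2=\omega^2$ satisfies $\mathbb Ee^{-\lambda|\xi|^2}\le(1+2\lambda\omega^2)^{-1/2}$ for $\lambda\ge0$. If $X$ is a hidden layer and $\|W\|_F^2+|b|^2=1$, then*
$$\Pr(|WX+b|\le t)\le5t/\eta,\qquad \mathbb E\big|\log|WX+b|\big|\le C\log(2/\eta).$$

*Proof.* Diagonalize the covariance. A coordinate with mean $\mu$ and variance $v$ contributes
$$(1+2\lambda v)^{-1/2}e^{-\lambda\mu^2/(1+2\lambda v)}\le(1+2\lambda(v+\mu^2))^{-1/2}.$$
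Multiplying gives the first claim. Taking $\lambda=1/(2t^2)$ gives $\Pr(|\xi|\le t)\le\sqrt e\,t/\omega$.

Given the noiseless part $U$ of $X$, the vector $WX+b$ has $\omega^2=|WU+b|^2+\eta^2\|W\|_F^2$. This is at least $\eta^2/9$: either $\|W\|_F\ge1/3$, or $|WU+b|\ge1/2$. The probability bound follows. Together with $\mathbb E|WX+b|^2\le3$, it gives the last claim. ∎

**Proof of Lemma 1.** For $0<v\le\eta^2$, put $X_v=U+\sqrt vZ$ and $\varphi(v)=F(X_v|\Gamma)$. Given $\Gamma$, let $\Sigma$ be the covariance of $X_v$. Let $J$ be the Fisher information matrix of $X_v$ given $(M,\Gamma)$, averaged over $M$.

We use three classical facts (Dembo et al., 1991). The Cramér–Rao inequality gives $B:=J-\Sigma^{-1}\succeq0$. Since
$$\varphi=\tfrac12\mathbb E\log\det(2\pi e\Sigma)-h(X_v|M,\Gamma),$$
de Bruijn's identity gives $\varphi'=-\frac12\mathbb E\operatorname{tr}B$. Stam's inequality says that a density with Fisher matrix $J_0$ has entropy at least $\frac12\log\det(2\pi eJ_0^{-1})$.

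Apply Stam's inequality to the $V$-component of $X_v$, conditioned on $X_v\bmod V$, $M$ and $\Gamma$. Average using the concavity of $\log\det$. With the Schur complement $\Sigma_V=((\Sigma^{-1})_{VV})^{-1}$, this gives
$$\varphi(v)-F(X_v\bmod V|\Gamma)\le\tfrac12\mathbb E\log\det(\Sigma_VJ_{VV})
=\tfrac12\mathbb E\sum_i\log(1+\lambda_i^2),$$
where the $\lambda_i$ are the singular values of $\Sigma_V^{1/2}B_{VV}^{1/2}$.

We have $\operatorname{tr}\Sigma_V\le\operatorname{tr}\Sigma$ and $\mathbb E\operatorname{tr}\Sigma\le5$. By Cauchy–Schwarz,
$$\mathbb E\sum_i\lambda_i\le\mathbb E\sqrt{\operatorname{tr}\Sigma\,\operatorname{tr}B}\le x:=\sqrt{10|\varphi'|}.$$
Using $\frac12\log(1+\lambda^2)\le\min\{\lambda,\sqrt\lambda\}$ and (F2), we obtain $\varphi-f\le\min\{x,\sqrt{nx}\}$.

For $V=\mathbb R^d$ and $f=0$, the first bound gives $(1/\varphi)'\ge1/10$ wherever $\varphi>0$. The second gives $((\varphi-f)^{-3})'\ge3/(10n^2)$ wherever $\varphi>f$. Integrate, noting that $\varphi$ is nonincreasing and at most $F(U|\Gamma)$. ∎

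**Proof of Lemma 2.** Given $\Gamma$, let $G$ be the optimal Gaussian and $\omega^2=\mathbb E[|AY+b|^2\mid\Gamma]$. If $\omega=0$, put $J=0$ and $G_R=G$. Otherwise $R>0$ almost surely, by absolute continuity with respect to $G$. Define the integer $J$ by $R=2^{-J}\langle\omega\rangle$, and define the Gaussian law
$$dG_R(y)\propto e^{-|Ay+b|^2/(2R^2)}\,dG(y).$$

By Lemma 5 its normalizing constant is at most $2^{-J_+}$. Since $|AY+b|<2R$, we have $\log\frac{dG_R}{dG}(Y)\ge J_+\log2-2$. The chain rule gives
$$F(Y|\Gamma,R)\le F(Y|\Gamma)+H(R|\Gamma)+2-(\log2)\,\mathbb EJ_+.$$

Markov's inequality gives $\Pr(J\le-j)\le4^{1-j}$ for $j\ge1$, so $\mathbb EJ_-\le4/3$. As $H(R|\Gamma)\le H(J)$, it follows that $\mathbb EJ_+\ge ce^{H(R|\Gamma)}-C$. The displayed inequality and $F\ge0$ force these quantities to be finite, as one sees by first truncating $J$ from above. The exponential term absorbs the linear one. ∎

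### A.2 Proof of Part (b)

By (1), every hidden layer has potential at most $10/\eta^2$. This settles $L=1$. Otherwise consider the last $T\le L-1$ layers, starting with trivial $\Gamma$. Put $\varepsilon=\sigma^2/s$.

At each layer, treat the groups in turn. Append $\langle|h_i|\rangle$ to $\Gamma$. Then append a number $\hat h_i\in[|h_i|,(1+\varepsilon)|h_i|]$, chosen among $\lceil1/\varepsilon\rceil\le e^\Lambda$ values. By Lemma 2 and (F3), this raises the potential by at most $Cg\Lambda$ per layer.

Let $\tilde U$ have groups $h_i/(\sqrt g\,\hat h_i)$, with $0/0=0$. Given $\Gamma$, it is affine in $X_{l-1}$. Also $|\tilde U|\le1$ and $|\tilde U-U_l|\le\varepsilon$.

We compare $X_l$ with $\tilde X=\tilde U+\eta Z_l$ by a gradient estimate, as in Polyanskiy and Wu (2016b). Let $p$ be the density of $X_l$ given $(M,\Gamma)$, let $G$ be the optimal Gaussian for $\tilde X$, and put $\psi=\log(p/G)$. We have
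$$\nabla\log p(x)=\big(\mathbb E[U_l\mid X_l=x,M,\Gamma]-x\big)/\eta^2.$$
The law $G$ has mean of norm at most 1 and covariance at least $\eta^2I$. Hence $|\nabla\psi(x)|\le2(1+|x|)/\eta^2$, and
$$F(X_l|\Gamma)\le\mathbb E\psi(X_l)\le\mathbb E\psi(\tilde X)+6\varepsilon/\eta^2\le F(\tilde X|\Gamma)+6g .$$
By (1) and (4), $F(X_L|\Gamma)\le10/(\eta^2T)+Cg\Lambda T$.

Let $H_1,\dots,H_{gT}$ be the conditional entropies of the dyadic scales. Summing Lemma 2 along the chain gives
$$c\sum_j e^{H_j}\le10/\eta^2+Cg\Lambda T.$$
Since $1/(g\eta^2)=s/\sigma^2$, Jensen's inequality gives $\sum_jH_j\le Cg\Lambda T$. Thus $H(\Gamma)\le Cg\Lambda T$, and by (F1),
$$I(M;X_L)\le\frac{10d}{\sigma^2T}+Cg\Lambda T.$$
Choose $T=\min\{L-1,\lceil\sqrt{d/(\sigma^2g\Lambda)}\,\rceil\}$ and use $g\Lambda\le Ck\sqrt\Lambda$. ∎

### A.3 Proof of Part (a)

Now $g=1$, so $\eta=1/k$ and $d\le k^2$. We first treat a chain without biases.

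**Lemma 6.** *Let $1\le\tau\le k$, and let $(Y_0,\Gamma_0)$ be arbitrary. For fixed matrices $A_t$ and fresh standard Gaussians $Z_t\in\mathbb R^d$, put*
$$r_t=\langle|A_tY_{t-1}|\rangle,\qquad Y_t=A_tY_{t-1}+r_tZ_t/k,\qquad\Gamma_t=(\Gamma_{t-1},r_t).$$
*Let $H_t=H(r_t|\Gamma_{t-1})$ and $\Psi=F(Y_\tau|\Gamma_\tau)+\sum_{t=1}^\tau H_t$. Then $\Psi\le H_1+Ck^2/\tau$. For every subspace $V$ of dimension at most $4\tau$, also*
$$\Psi\le F(Y_0\bmod V|\Gamma_0)+2H_1+C(k^2\tau)^{1/3}.$$

*Proof.* Write $F_t=F(Y_t|\Gamma_t)$. After $r_t$ is revealed, Lemma 1 applies to $U=A_tY_{t-1}/r_t$, which has norm at most 2. If $r_t=0$, take $U=0$. Lemma 2, (1) and (4) give $F_t\le Ck^2/t$ for $1\le t\le\tau$.

Summing Lemma 2 over $u<t\le\min\{2u,\tau\}$ gives $\sum e^{H_t}\le Ck^2/u$. By Jensen's inequality, these $H_t$ sum to at most
$$u\log(Ck^2/u^2)\le C(k^2u)^{1/3}.$$
Summing over powers of two $u$ yields $\sum_{t=2}^\tau H_t\le C(k^2\tau)^{1/3}$. This proves the first bound.

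For the second, put $V_t=A_t\cdots A_1V$ and $f_t=F(Y_0\bmod V|\Gamma_0)+H_1+\dots+H_t$, which we may assume finite. By (F2) and (F3), $F(A_tY_{t-1}\bmod V_t|\Gamma_t)\le f_t$. Apply Lemma 2, (2) and (4) to $x_t=(F_t-f_t)_+$, with $n=4\tau$. We get
$$x_\tau\le(160k^2\tau)^{1/3}+C\tau\le C(k^2\tau)^{1/3}.$$
Combine this with the bound on $\sum_{t\ge2}H_t$. ∎

We now prove part (a). Assume $L\ge3$, since (1) covers smaller depths. Let $\tau_0$ be the largest power of two at most $\min\{k,(L-1)/2\}$, and let $T=2\tau_0-1$. Renumber the last $T+2$ hidden layers as $0,\dots,T+1$. Divide $1,\dots,T$ into consecutive blocks of lengths $\tau_0,\tau_0/2,\dots,1$. We may assume that no $(W_t,b_t)$ is zero, as otherwise no information passes.

**Homogeneous coordinates.** Put $\rho_0=1$, $\rho_t=\rho_{t-1}|W_tX_{t-1}+b_t|$ and $Y_t=\rho_tX_t$. Then
$$Y_t=W_tY_{t-1}+\rho_{t-1}b_t+\rho_tZ_t/k,\qquad \rho_t=|W_tY_{t-1}+\rho_{t-1}b_t|.$$
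For any $r_t\in[0,\rho_t]$ determined before time $t$, we can generate the noise from independent standard Gaussians $Z'_t,Z''_t$ by
$$\rho_tZ_t=r_tZ'_t+\sqrt{\rho_t^2-r_t^2}\,Z''_t.$$

**The chain within a block.** For a block beginning after time $a$, initialize $\hat Y_a=Y_a$ and $V_a=\{0\}$. Let $\Pi_t$ project onto the orthogonal complement of $W_tV_{t-1}+\mathbb Rb_t$, and define
$$A_t=\Pi_tW_t,\qquad r_t=\langle|A_t\hat Y_{t-1}|\rangle,$$
$$\hat Y_t=A_t\hat Y_{t-1}+r_tZ'_t/k,\qquad V_t=W_tV_{t-1}+\mathbb Rb_t+\mathbb RZ''_t .$$
By induction, $Y_t-\hat Y_t\in V_t$ and $A_t\hat Y_{t-1}=\Pi_t(W_tY_{t-1}+\rho_{t-1}b_t)$. So $r_t\le\rho_t$, and $r_t$ is determined before time $t$, as required.

**Joining the blocks.** Condition on the whole sequence $Z''$, which is independent of $M$, $X_0$ and $Z'$. The matrices $A_t$ and subspaces $V_t$ are now fixed, so Lemma 6 applies to every block. Let $\Gamma$ record all the $r_t$.

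Use the first bound of Lemma 6 on the first block. For a later block of length $\tau$, use the second bound, with $V$ the final subspace of the preceding block. Its dimension is at most $4\tau$. Modulo $V$, the new initial state equals the preceding final state. The bounds therefore telescope, and (F1) gives
$$I(M;\hat Y_T|Z'')\le Ck^2/\tau_0+Ck+2\sum_{\text{blocks}}\mathbb EH_1 .$$

For a block beginning after time $a$, we have $\mathbb EH_1\le H(r_{a+1})$, and $A_{a+1}$ is deterministic. If $A_{a+1}=0$, this entropy is zero. Otherwise
$$\log|A_{a+1}Y_a|=\log|A_{a+1}X_a|+\sum_{t=1}^a\log|W_tX_{t-1}+b_t|.$$
By Lemma 5, each of these at most $2k$ terms has mean absolute distance $O(\log2k)$ from a constant. Hence $H(r_{a+1})\le C\log2k$. The sum over blocks is $O(\log^22k)=O(k)$.

**The last layer.** The last block has length one, so $V=W_{T+1}V_T+\mathbb Rb_{T+1}$ has dimension at most 3. The vector $U_{T+1}\bmod V$ is a positive multiple of $W_{T+1}\hat Y_T\bmod V$.

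Round its length, and the coordinates of $U_{T+1}$ in an orthonormal basis of $V$, to multiples of $1/k$. This gives $\tilde U$ with $|\tilde U-U_{T+1}|\le2/k$. Given $Z''$, it is a function of $\hat Y_T$ and of a variable with $O(k^4)$ values. Therefore
$$I(M;X_{T+1})\le I(M;\tilde U|Z'')+\tfrac{k^2}2\mathbb E|\tilde U-U_{T+1}|^2
\le I(M;\hat Y_T|Z'')+C\log2k .$$
Since $k^2/\tau_0\le C(k+k^2/L)$ and $k^2=d/\sigma^2$, part (a) follows. ∎

## Appendix B. Proof of Lemma 3

Identify the zero-mean hyperplane of a group with $\mathbb R^{s-1}$ and divide by $\sqrt s$. The group then computes
$$v\mapsto v/|v|+\nu Z,\qquad \nu=\sigma/\sqrt s.$$
Unused coordinates receive zero and are never read. A group using a single coordinate computes a sign plus noise.

Each gate is the sign of a form $z=\pm x_i\pm x_j\pm1$, $\pm x_i$ or $\pm1$, which is an odd integer on Boolean inputs. We choose constants depending on $q$ in this order: $K_0,K_1,K$ large; $\kappa,\varepsilon$ small; $s_0$ large; $c_q$ small.

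**Case 1: $s<s_0$.** Assign a large constant number of groups to each cell. All of them compute the sign of that cell's gate, and the next layer reads their average. The first layer does the same for the loaded values.

Call a cell faulty if its averaged noise exceeds $1/8$ in absolute value. These events are independent and have probability at most $q$. Enough groups exist because $n\le c_qs_0g$.

**Homogeneous coordinates for the remaining cases.** A group's output depends only on the direction of its pre-activation $v$. An affine map of that output can thus be represented as
$$v\longmapsto A(v+\nu|v|Z)+|v|b. \tag{5}$$
We realize each $\nu|v|Z$ as the next increment, of duration $\nu^2|v|^2$, of a standard Brownian motion $B$. The duration is known when the increment begins, so this gives the correct law.

**Case 2: $s\ge s_0$ and $g\ge3$.** Let $g'$ be the largest power of two at most $\min\{n,g/3\}$. Split the cells into $g'$ intervals of length $p=n/g'$. For suitable $s_0$ and $c_q$, we have $p\nu\le\varepsilon$ and $p+2\le s$.

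Give each interval one sign group and two storage groups. The storage groups alternate: during a round, one is read while the other is written. A round takes $p+1$ layers.

The sign group evaluates the gates of its interval one at a time. A gate covering several intervals is evaluated by all their sign groups in the same layer, with the same $z$, so they obtain the same sign. These signs define $\beta^t$.

A storage group is reset through its bias to $v=e_0\in\mathbb R^{1+p}$, and then copies its own output. To write a result to a set $E$ of its cells, add $(\kappa/\sqrt p)\zeta\mathbf 1_E$ to its pre-activation, where $\zeta$ is the noisy output of the sign group. In homogeneous coordinates,
$$v\longmapsto v+\nu|v|Z+(\kappa/\sqrt p)\,|v|\,\zeta\mathbf 1_E .$$
Cell $j$ is read as $\sqrt p/\kappa$ times output coordinate $j$.

Use an independent Brownian motion after each reset. The contents are needed for at most $4p$ layers. While $|v|\le2$, this uses Brownian time at most $16\varepsilon^2/p$. Put
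$$\xi_j=\sqrt p\sup_{u\le16\varepsilon^2/p}|B_j(u)|,\qquad j=0,\dots,p.$$
These variables are independent and sub-Gaussian with scale $O(\varepsilon)$.

Call the group *bad* if $\sum_j\xi_j^2>\kappa^2p$, or if the noise in one of its values $\zeta$ exceeds $\kappa$ in absolute value. By a Chernoff bound, this has probability at most $(q/4)^p$. Call cell $j$ faulty if its group is bad or $\xi_j>\kappa^2$. The latter event has probability at most $q/4$.

In a group that is not bad, induction shows that the accumulated noise has norm at most $\kappa$ and the written part has norm at most $3\kappa$. Hence $\big||v|-1\big|\le4\kappa$ throughout. Each non-faulty cell is read within $O(\kappa)\le1/8$ of its bit, which proves property 3.

For $1\le\ell\le p$, any $\ell$ cells of one group are all faulty with probability at most $(q/2)^p+(q/2)^\ell\le q^\ell$. Fault events of different groups are independent, which proves property 2.

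The first layer loads $v=(1,\kappa x/\sqrt p)$. For Gaussian $x$, also call the group bad if $|x|^2>K_1p$, and call cell $j$ faulty if $|x_j|<1$. These events add probability at most $(q/4)^p$ and $q/4$, respectively. Since $\kappa\sqrt{K_1}$ is small, the same estimates show that non-faulty cells are read with the correct sign. This suffices for the first round, which only copies.

**Case 3: $s\ge s_0$ and $g\le2$.** We use one group, with $n\nu\le\varepsilon$ and $2n+3\le s$. Write
$$v=(a,\,w,\,x/\sqrt n,\,y/\sqrt n).$$
Here $x$ holds the old cells, $y$ holds the new cells, and $a$ represents the constant 1. At the start of a round, rescale $v$ so that $a=1$. We maintain $|x|^2\le K_1n$ and $w=0$, $y=0$ at these times.

By (5), a layer may use the previous norm $|v|$ as a linear input. For a linear form $z$ of the registers, a *pass* consists of three layers:
$$w\leftarrow K^2z+Ka,\qquad w\leftarrow2Ka-\frac{w+|v|}2,\qquad w\leftarrow a-\frac{w+|v|}{2K}.$$
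The other registers are copied.

Suppose that $|v|^2-w^2\le CK_1$, that $a=1+O(\kappa)$, and that the noise increments on $w$ are $O(\kappa)$. Then $(w+|v|)/2=w_++O(\sqrt{K_1})$, so the pass ends with
$$w=1-\big(2-(Kz+1)_+\big)_++O\big(\kappa+\sqrt{K_1}/K\big). \tag{6}$$
The main term is $Kz$ clipped to $[-1,1]$. Here $z$ is the value actually read, including noise.

For a gate with $\ell$ target cells, perform $\ell$ passes. The first uses the gate's form plus $\theta a$, and the others use $z=w+\theta a$. Each pass has an independent weight $\theta$, uniform on $[-1/4,1/4]$. Then copy $w$ to the targets in $y$. Its sign defines their entries of $\beta^t$. After all gates, move $y$ to $x$ and clear $w$ and $y$. The round has at most $4n+1$ layers.

Use a fresh Brownian motion in each round. For a constant $C_1=CK^4K_1$, put
$$\xi_j=\sqrt n\sup_{u\le C_1\varepsilon^2/n}|B_j(u)|$$
for all $2n+2$ coordinates. The round is exceptional if $\sum_j\xi_j^2>\kappa^2n$, which has probability at most $q^n$. A Gaussian load with $|x|^2>K_1n$ is also exceptional. If any exception occurs, take all fault sets to be empty.

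Consider a round without exception. As long as the Brownian time is at most $C_1\varepsilon^2/n$, the hypotheses of (6) hold. Each cell feeds at most two gates, so the sum of $z^2$ over all passes is at most $CK_1n$. During a pass, $|v|^2\le CK^4(1+z^2)+CK_1$. Hence $\sum|v|^2\le C_1n$. By induction over the layers, the time limit is never exceeded. The new cells satisfy $|x|^2\le4n$ after rescaling, which restores the invariant.

Call a gate *undecided* if all its passes have $|z|<1/K$. While $a\ge1/2$, each pass has conditional probability at most $8/K$ of this. Once a pass has $|z|\ge1/K$, (6) puts $w$ near $\operatorname{sign}z$, and later passes keep it there.

Call a cell faulty if its gate is undecided, or if its variable $\xi_j$ exceeds $\kappa$ in the round in which it is written or read. Initially, also call it faulty if $|x_j|<1$. Non-faulty written cells are read within $1/8$ of their bits. A gate reading only non-faulty cells therefore has $|z|\ge1/4$, with the correct sign, in its first pass. This also holds for the initial copy gates, and proves property 3.

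Faults from undecided gates, and faults of the other kinds, each satisfy property 2 with a parameter $q_1$ that we can make arbitrarily small. Their union contains a given set $E$ with probability at most $2^{|E|}q_1^{|E|/2}$. Taking $q_1\le q^2/4$ proves property 2. ∎

## Appendix C. Proofs Related to Coding

### C.1 Proof of Lemma 4

We use the standard expansion of random biregular graphs (Sipser and Spielman, 1996; Richardson and Urbanke, 2008, Chapter 8). For some $\alpha>0$ and all large even $N$, there is a bipartite multigraph with $N$ bits of degree 64 and $N/2$ checks of degree 128, in which every set $E$ of at most $2\alpha N$ bits has at least $62|E|$ neighbors.

Let $S$ compute the parities of the checks. The check degrees are even, so the all-ones word lies in $\ker S$. For a set $E$ as above, at most $4|E|$ of its edges end in checks that receive more than one edge from $E$. This gives the distance bound.

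Let $\mathrm{Flip}(x,z)$ change every bit for which more than 32 edges lead to checks where $Sx$ and $z$ differ. Let $E$ be the set of errors in $x$, let $e=|E|$, and let $f=\mathrm{dist}(z,Sx^*)$. At most $(4e+f)/32$ erroneous bits remain unchanged.

Let $Q$ be a set of at most $\alpha N$ correct bits that are changed. Each has more than 32 edges into checks that are adjacent to $E$ or erroneous in $z$. Expansion gives
$$62(e+|Q|)\le64e+f+32|Q|,$$
so $|Q|\le e/15+f/30\le\alpha N/10$. Thus this bound applies to the set of all such bits. The two counts sum to at most $(e+f)/4$. ∎

### C.2 Proof of Theorem 3(a)

Take $\delta$ small in terms of $\gamma$, and let $N$ be a power of four of order $C(\gamma)\log m$. We construct a random network on $O(N)$ cells.

**Hashing.** The first layer loads independent Gaussian projections of the input, each of variance $K_0^2$. The signs of $N$ of them form its *hash* (Charikar, 2002). The hashes of two samples differ in each position independently, with probability at least $\gamma/\pi$.

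Choose independent uniform positions $i_1,\dots,i_{N/2}$, and call the corresponding hash bits the *signature*. By Hoeffding's inequality and a union bound, with probability at least $0.999$ all pairs of signatures are at distance at least $\gamma N/10$.

**Temporary protection.** Use registers $x_0,\dots,x_J$ of lengths $N_j=N/2^j$, with $N_J=\sqrt N$. Initially $x_0$ holds the hash $x_0^*$.

At step $j\le J$, set $x_j\leftarrow Sx_{j-1}$ and copy $x_{j-1}$. Let $x_j^*$ be the value actually obtained. In every later step, set $x_{j-1}\leftarrow\mathrm{Flip}(x_{j-1},x_j)$.

At step $J+1$, copy $x_J$ and broadcast each of its bits to its own block of length $\sqrt N$. In every later step, apply $\mathrm{Flip}(\cdot,0)$ to each block, and refresh $x_J$ from one independently chosen uniform cell of each block.

By (3), with probability $1-o(1)$, each of the first $O(N)$ steps errs in at most a fraction $\delta$ of the outputs for each register, for each block, and for the family of $\sqrt N$ broadcasts. We claim that $x_j$ then stays within $8\delta N_j$ of $x_j^*$, up to a further failure probability $o(1)$.

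Each block starts as a constant word and stays within a fraction $2\delta$ of it. At most $\delta\sqrt N$ blocks start with the wrong constant. By Hoeffding's inequality, the random choices add at most $3\delta\sqrt N$ errors in every step. So $x_J$ stays within $5\delta N_J$ of $x_J^*$.

For $j<J$, the register $x_{j+1}$ is created from exactly $x_j^*$, so $\mathrm{dist}(x_{j+1}^*,Sx_j^*)\le\delta N_{j+1}$. By induction and Lemma 4, the next error in $x_j$ is at most
$$\tfrac14(8\delta N_j+9\delta N_{j+1})+\delta N_j\le8\delta N_j.$$
This proves the claim.

**Encoding.** Let $u_1,\dots,u_{N/2}$ be a basis of $\mathcal C$. Initialize registers $x,y$ to zero, and maintain them with $\mathrm{Flip}(\cdot,0)$. For $t=1,\dots,N/2$, perform two steps:

1. Broadcast cell $i_t$ of $x_0$ to a register $e$ of length $N$. Let $b_t$ be the bit obtained.
2. Set $x\leftarrow\mathrm{Flip}(x\oplus(e\wedge u_t),0)$.

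The register $e$ is exactly constant. Hence, with probability $1-o(1)$, $x$ ends within $2\delta N$ of $\sum_tb_tu_t$.

The position $i_t$ is independent of the hash and of the state before it is used. By the claim and (3) with $\ell=1$, $b_t$ differs from the signature bit with probability at most $9\delta+o(1)$. For small $\delta$, Markov's inequality puts $b$ at distance less than $\gamma N/20$ from the signature, with probability at least $0.999$.

**Classification.** Run Algorithm 1, with $f(\sum_tb_tu_t)$ equal to the constant word of the label whose signature is nearest to $b$. Its analysis needs only that $f$ take values in $\ker S$. Output a uniformly chosen cell of $y$, which adds error at most $\alpha/5+q$.

For each sample, the total error probability is below $0.01$. Some choice of the random weights therefore has accuracy at least $0.99$. The depth is $O(N2^{N/2})=m^{O_\gamma(1)}$. ∎

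## Appendix D. Proof of Theorem 3(b)

Use the scaling of Appendix A and put $T=\lceil k\rceil$. By hypothesis, $d$, $T$ and $1/\eta$ are bounded by powers of $\log m$.

The *head* of a network is its first $T$ layers. If its depth is less than $T$, the head is the whole classifier. Let $P_i$ be the law of the head's output on sample $i$, and let $Q=\frac1m\sum_iP_i$. By Theorem 1,
$$\mathcal I:=\frac1m\sum_i\mathrm{KL}(P_i\|Q)\le Cc\log m+\log2 .$$
For labels $y\in\{\pm1\}^m$, every classifier with this head has accuracy at most $\frac12+\frac12A(y)$, where
$$A(y)=\Big\|\frac1m\sum_iy_iP_i\Big\|_1.$$

**A fixed head.** Let $y$ be uniform, and split $p_i=dP_i/dQ$ at height $\sqrt m$. By Cauchy–Schwarz, the parts with $p_i\le\sqrt m$ contribute at most $m^{-1/4}$ to $\mathbb EA$. Since $p\log p\ge-1$, the other parts contribute at most $2(\mathcal I+1)/\log m$. So $\mathbb EA\le0.01$ for small $c$ and large $m$.

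Changing one label changes $A$ by at most $2/m$. McDiarmid's inequality gives $\Pr(A>0.015)\le e^{-c'm}$ for an absolute $c'>0$.

**All heads.** It remains to partition the heads into $e^{o(m)}$ classes, within each of which every $P_i$ varies by at most $0.001$ in total variation. Such covers of noisy networks appear in Fatollah Pour and Ashtiani (2022). Couple two heads of equal depth layer by layer. At each layer, the coupling fails with probability at most $\mathbb E\min\{1,|U-U'|/\eta\}$, where $U,U'$ are their noiseless outputs on the same input.

For the first layer, record every noiseless output coordinate on every sample to precision $(\log m)^{-C}$. This record is determined by the signs of $m(\log m)^{O(1)}$ polynomials of degree at most two in $d(d_0+1)$ parameters. A family of $r$ such polynomials in $p$ variables has at most $(Cr)^p$ sign patterns (Pollack and Roy, 1993). So there are at most $\exp(\sqrt m(\log m)^{O(1)})$ records.

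In each later layer, scale the affine parameters of each group to unit Frobenius norm, recording zero groups separately. Partition these parameters into sets of diameter $\mu$. Within one set,
$$|U-U'|\le\frac{2\mu(1+|X|)}{\min_i|h_i|},$$
where the minimum is over the nonzero groups. By Lemma 5, this minimum exceeds $\sqrt\mu$ except with probability $5g\sqrt\mu/\eta$. The coupling therefore fails with probability $O(g\sqrt\mu/\eta)$. The same argument handles the final sign of a short network.

Taking $\mu=(\log m)^{-C}$ makes the total failure probability at most $0.001$. It multiplies the number of classes by only $\exp((\log m)^{O(1)})$.

A union bound over one representative of each class shows that, for all but a fraction $o(1)$ of the labelings, $A(y)\le0.017$ for every head. Hence every network has accuracy at most $0.51$. ∎
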